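# A SHORT CONVERGENCE PROOF FOR A GENERALISED MONOTONE LINE SEARCH ALGORITHM FOR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Jian, Quan and Zhang proved that their algorithm for finite minimax problems either stops at a stationary point or has only stationary accumulation points. We give a simpler proof. Like theirs, it assumes continuously differentiable functions, bounded and uniformly positive definite matrices, and active-set tolerances bounded away from zero. Their assumption of a compact level set is not needed. The nonmonotone line search is handled by one scalar inequality, and no multipliers of the subproblems are used.

## 1. INTRODUCTION

Let $I=\{1,\dots,m\}$, let $f_j:\mathbb R^n\to\mathbb R$ $(j\in I)$ be continuously differentiable, and consider the problem

$$\min\{F(x): x\in\mathbb R^n\},\qquad F(x)=\max_{j\in I}f_j(x).\tag{P}$$

Write $g_j=\nabla f_j$ and $I(x)=\{j\in I: f_j(x)=F(x)\}$. A point $x$ is *stationary* for (P) if there are numbers $\lambda_j\ge0$ with

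$$\sum_{j\in I}\lambda_jg_j(x)=0,\qquad \sum_{j\in I}\lambda_j=1,\qquad \lambda_j\big(f_j(x)-F(x)\big)=0\quad(j\in I).$$

Equivalently, $0\in\operatorname{conv}\{g_j(x):j\in I(x)\}$.

The line search of Grippo, Lampariello and Lucidi [1] compares a trial value with the largest of several recent function values. Zhou and Tits [7] used such a search in a Sequential Quadratic Programming method for (P). Jian, Quan and Zhang [3] combined it with a subproblem on the nearly active functions, and proved global convergence without a linear independence condition [3, Theorem 3.1]. Their proof uses the induction of [1] to show that the steps vanish, a uniform Taylor estimate to show that the directions vanish, and a limit in the Karush–Kuhn–Tucker systems of the subproblems.

We know of no other proof of that theorem, but the same line search has been studied for related methods. For proximal gradient methods, the induction of [1] is used by Kanzow and Mehlitz [4] under uniform continuity on a level set, and by Jia and Wang [2, Proposition 4.1] under a locally Lipschitz gradient. Olikier and Waldspurger [5, Section 5] treat projected gradient descent with no assumption on the level set. They show that the steps vanish along convergent subsequences but cannot vanish near a nonstationary point. We follow their plan.

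Our main tool is an inequality that bounds each step by the decrease of the reference value over one full memory length (Lemma 3.1). The closest earlier estimate is [2, Proposition 5.1], which uses a linear recursion between the same differences of function values. That estimate assumes a locally Lipschitz gradient and is derived after the induction. Our recursion is nonlinear, needs only that $F$ be locally Lipschitz, and takes the place of the induction.

The other two ingredients are classical for monotone methods (see [6]): we test the subproblem at one feasible point, and we keep one step size acceptable by continuity. Together these prove [3, Theorem 3.1] under assumptions H1, H2 and H4 below, without the compactness assumption H3. No result from the cited works is assumed.

## 2. ALGORITHM

The subproblem, the algorithm and the assumptions H1–H4 are those of [3]. The first assumption is in force throughout.

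**H1** Each $f_j$, $j\in I$, is continuously differentiable on $\mathbb R^n$.

Fix positive numbers $\gamma_0$ and $\gamma_j$ $(j\in I)$, and put $\gamma=\min_{j\in I}\gamma_j$. Given a point $x^k$, a tolerance $\varepsilon_k>0$ and a symmetric positive definite matrix $H_k$, let
$$I_k=\{j\in I:F(x^k)-f_j(x^k)\le\varepsilon_k\}\supseteq I(x^k).$$
The subproblem in $(z,d)\in\mathbb R\times\mathbb R^n$ is

$$\begin{aligned}&\min\ \ \gamma_0z+\tfrac12d^TH_kd\\ &\text{subject to}\ \ f_j(x^k)+g_j(x^k)^Td-F(x^k)\le\gamma_jz,\quad j\in I_k.\end{aligned}\tag{2.1}$$

The next two lemmas contain all that we need about it.

**LEMMA 2.1.** *Problem (2.1) has a unique solution $(z_k,d^k)$, which satisfies*

$$0\le(d^k)^TH_kd^k\le-2\gamma_0z_k,\tag{2.2}$$

$$f_j(x^k)+g_j(x^k)^Td^k-F(x^k)\le\gamma z_k,\quad j\in I_k.\tag{2.3}$$

*Moreover, $d^k=0$ if and only if $z_k=0$.*

PROOF: For fixed $d$, the least feasible $z$ is a maximum of finitely many affine functions of $d$. Substituting it in the objective leaves a continuous, coercive, strictly convex function of $d$, which has exactly one minimiser.

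Comparison with the feasible point $(0,0)$ gives (2.2). Hence $z_k\le0$ and $\gamma_jz_k\le\gamma z_k$, which gives (2.3). If $z_k=0$, then $d^k=0$ by (2.2). If $d^k=0$, then (2.3) with $j\in I(x^k)$ gives $z_k\ge0$, so $z_k=0$. ∎

**LEMMA 2.2.** *Suppose that $x^*$ is not stationary, and let $b>0$. There are $\eta>0$ and a neighbourhood $U$ of $x^*$ such that $z_k\le-\eta$ whenever $x^k\in U$ and $\|H_k\|\le b$. In particular, if $d^k=0$, then $x^k$ is stationary.*

PROOF: The origin can be strictly separated from the compact convex set $\operatorname{conv}\{g_j(x^*):j\in I(x^*)\}$. After scaling, we obtain $v$ with $g_j(x^*)^Tv<-\gamma_j$ for all $j\in I(x^*)$. Fix $s>0$ so small that $bs\|v\|^2\le\gamma_0$ and

$$f_j(x^*)+s\,g_j(x^*)^Tv-F(x^*)<-\gamma_js,\qquad j\in I.$$

For $j\in I(x^*)$ this inequality holds for every $s>0$. For the other $j$ it holds for small $s$, because $f_j(x^*)<F(x^*)$.

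By continuity, these strict inequalities persist when $x^*$ is replaced by any point of some neighbourhood $U$. So $(-s,sv)$ is feasible for (2.1) if $x^k\in U$. If also $\|H_k\|\le b$, then

$$\gamma_0z_k\le-\gamma_0s+\tfrac12bs^2\|v\|^2\le-\tfrac12\gamma_0s.$$

Take $\eta=s/2$. Finally, if $x^k$ is not stationary, the choice $x^*=x^k$, $b=\|H_k\|$ gives $z_k<0$, and hence $d^k\ne0$. ∎

We now recall the algorithm, leaving out a parameter $\tau$ that is listed in [3] but enters none of the steps.

**ALGORITHM A.** Choose an integer $r\ge0$ and numbers $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\xi_1>0$, $\xi_2\ge0$ with $\gamma_0\xi_1+\alpha\xi_2\le\gamma$. Choose $x^{-r}=\dots=x^0\in\mathbb R^n$, $\varepsilon_0>0$ and a symmetric positive definite $H_0$.

STEP 0. Put $k=0$.

STEP 1. Find the solution $(z_k,d^k)$ of (2.1). Stop if $d^k=0$.

STEP 2. Put $F_k=\max_{0\le l\le r}F(x^{k-l})$. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

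$$F(x^k+td^k)\le F_k-\alpha t\big(\xi_1(d^k)^TH_kd^k-\xi_2z_k\big).\tag{2.4}$$

STEP 3. Put $x^{k+1}=x^k+t_kd^k$. Choose $\varepsilon_{k+1}>0$ and a symmetric positive definite $H_{k+1}$, increase $k$ by one, and return to Step 1.

Let $\kappa=\alpha(2\gamma_0\xi_1+\xi_2)$. Since $2\alpha<1$ and $\xi_1>0$, we have $\kappa<\gamma$. By (2.2) and $F(x^k)\le F_k$, a step size $t>0$ satisfies (2.4) whenever

$$F(x^k+td^k)<F(x^k)+\kappa tz_k.\tag{2.5}$$

The following lemma will be applied both at an iterate and at a limit of iterates.

**LEMMA 2.3.** *Let $x,d\in\mathbb R^n$ and $z<0$ satisfy $g_j(x)^Td\le\gamma z$ for all $j\in I(x)$. Then*

$$F(x+td)<F(x)+\kappa tz\quad\text{for all sufficiently small }t>0.$$

*In particular, the step size $t_k$ in Step 2 exists.*

PROOF: Put $h_j(t)=f_j(x+td)-F(x)-\kappa tz$. If $j\notin I(x)$, then $h_j(0)<0$. If $j\in I(x)$, then $h_j(0)=0$ and $h_j'(0)\le(\gamma-\kappa)z<0$. So all the $h_j(t)$ are negative for small $t>0$, which is the first assertion.

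If $d^k\ne0$, then $(x^k,z_k,d^k)$ satisfies the hypotheses by Lemma 2.1. Hence (2.5) holds for small $t>0$. ∎

## 3. GLOBAL CONVERGENCE ANALYSIS

The convergence theorem of [3] makes three further assumptions.

**H2** There are $a,b>0$ such that $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$.

**H3** The set $\{x:F(x)\le F(x^0)\}$ is compact.

**H4** $\inf_k\varepsilon_k>0$.

We use H3 only in Remark 3.1. Until Theorem 3.1, suppose that Algorithm A generates an infinite sequence and that H2 holds.

We first record two consequences of H2. Put $G(x)=\max_{j\in I}\|g_j(x)\|$. Inequality (2.3) with $j\in I(x^k)$ bounds $|z_k|$, and then (2.2) bounds $\|d^k\|$:

$$|z_k|\le\frac1\gamma G(x^k)\|d^k\|,\qquad \|d^k\|\le\frac{2\gamma_0}{a\gamma}G(x^k).\tag{3.1}$$

Next put $c=\alpha\xi_1a>0$. Since $z_k\le0$ and $t_k\le1$, the test (2.4) gives

$$c\|x^{k+1}-x^k\|^2\le F_k-F(x^{k+1}).\tag{3.2}$$

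In particular, $F_{k+1}\le\max\{F_k,F(x^{k+1})\}=F_k$.

**LEMMA 3.1.** *Suppose that H1 and H2 hold, and let $K$ be an infinite index set with $\{x^k\}_{k\in K}$ bounded. Then $t_kd^k\to0$ along $K$.*

PROOF: The sequence $\{F_k\}$ is nonincreasing. It is bounded below, because $F_k\ge F(x^k)$ and $\{F(x^k)\}_{k\in K}$ is bounded. Hence
$$\Delta_k:=F_k-F_{k+r+1}\to0.$$

Since $G$ is bounded on bounded sets, $r+1$ applications of (3.1) show that one ball contains $x^k,\dots,x^{k+r+1}$ for all $k\in K$. If $L$ bounds $G$ on this ball, then $F$ is $L$-Lipschitz there. Define
$$\varphi(u)=u+L\sqrt{u/c},\qquad u\ge0.$$

Fix $k\in K$ and put $u_i=F_k-F(x^{k+i})$ for $1\le i\le r+1$. From (3.2) and $F_{k+i-1}\le F_k$ we get $c\|x^{k+i}-x^{k+i-1}\|^2\le u_i$. Therefore

$$u_{i-1}\le u_i+L\|x^{k+i}-x^{k+i-1}\|\le\varphi(u_i),\qquad 2\le i\le r+1.\tag{3.3}$$

By the definition of $F_{k+r+1}$, one of the $u_i$ equals $\Delta_k$. As $\varphi$ is increasing and $\varphi(u)\ge u$, at most $r$ applications of (3.3) give

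$$c\|t_kd^k\|^2\le F_k-F(x^{k+1})=u_1\le\varphi^{r}(\Delta_k),\tag{3.4}$$

where $\varphi^r$ is the $r$-fold composition of $\varphi$ (the identity if $r=0$). This function is continuous, vanishes at $0$ and does not depend on $k$. So the right side tends to $0$. ∎

**LEMMA 3.2.** *Suppose that H1, H2 and H4 hold, and let $K$ be an infinite index set with $\{x^k\}_{k\in K}$ bounded. Then $z_k\to0$ along $K$.*

PROOF: Suppose not. By (3.1) we may shrink $K$ so that $(x^k,z_k,d^k)\to(x,z,d)$ along $K$, with $z<0$.

Let $j\in I(x)$. Then $F(x^k)-f_j(x^k)\to0$ along $K$, so H4 gives $j\in I_k$ for large $k\in K$. Taking the limit in (2.3), we obtain $g_j(x)^Td\le\gamma z<0$. In particular, $d\ne0$.

By Lemma 2.3 there is a fixed $t\in\{1,\beta,\beta^2,\dots\}$ with $F(x+td)<F(x)+\kappa tz$. Since $F$ is continuous, (2.5) holds with this $t$ for all large $k\in K$. For these $k$ we have $t_k\ge t$, and so
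$$\|t_kd^k\|\ge t\|d^k\|\to t\|d\|>0.$$
This contradicts Lemma 3.1. ∎

**THEOREM 3.1.** *Suppose that H1, H2 and H4 hold. If Algorithm A stops, its last iterate is a stationary point of (P). Otherwise it generates an infinite sequence, all of whose accumulation points are stationary points of (P).*

PROOF: Every iteration can be carried out, by Lemmas 2.1 and 2.3. If the algorithm stops at $x^k$, then $d^k=0$, and $x^k$ is stationary by Lemma 2.2.

Otherwise, let $x^k\to x^*$ along an infinite index set $K$. By Lemma 3.2, $z_k\to0$ along $K$. Since $\|H_k\|\le b$ for all $k$, Lemma 2.2 shows that this is possible only if $x^*$ is stationary. ∎

REMARK 3.1. Theorem 3.1 contains [3, Theorem 3.1], which assumes H3 as well. Under H3 the whole sequence is bounded, because $F(x^k)\le F_k\le F(x^0)$. Accumulation points then exist, and we may take $K=\{0,1,2,\dots\}$ above. By (3.4), $\{F(x^k)\}$ converges. By Lemma 3.2 and (2.2), $z_k\to0$ and $d^k\to0$. Thus the whole-sequence limits obtained in [3] are also recovered.

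## 4. CONCLUDING REMARKS

The algorithm is unchanged, so we refer to [3, Section 4] for numerical experiments. The proof is simpler than that of [3] in three places.

1. **Vanishing steps.** The induction in [3] carries two limit statements along shifted sequences of maximising indices, and is followed by a telescoping sum. Here it is replaced by the scalar inequality (3.3) at a fixed $k$. The argument of [5, Section 5.2], as we recall it, also avoids that induction, by extracting limits of a whole window of iterates and examining the first limit of maximal value. Lemma 3.1 needs no extraction and gives the explicit bound (3.4).

2. **Step sizes.** In [3], termination of the line search rests on the formula for the directional derivative of $F$. A separate expansion, whose remainder must be uniform in $k$, then bounds the step sizes from below. Here both facts come from Lemma 2.3, which differentiates at a single point.

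3. **Stationarity.** The feasible point $(-s,sv)$ of Lemma 2.2 settles both finite termination and accumulation points. It replaces the constraint qualification, the Karush–Kuhn–Tucker system and the bound on the multipliers. The only subsequence extracted is the one in Lemma 3.2, and the matrices and index sets need not converge along it.
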